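# MINIMAX RATES FOR THE MAXIMUM PRODUCT OF SPACINGS METHOD AND ESTIMATION OF MULTIMODAL DENSITIES AND MIXTURES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We prove a finite-sample inequality for the product of spacings of an i.i.d. univariate sample. It holds for all densities at once, and it gives risk bounds for the maximum product of spacings (MPS) estimator without compactness or envelope conditions. If the model contains the true density and the level sets of its likelihood ratios consist of at most $k\le n$ intervals, the squared Hellinger risk is $O((k/n)\log(en/k))$. We then study families with unbounded likelihood. For mixtures of $k$ normal densities with arbitrary means and variances, and for mixtures of $k$ log-concave densities, where $2\le k\le n$, the MPS estimator attains the minimax rates $(k/n)\log(en/k)$ and $(k/n)^{4/5}$ up to universal constants. For mixtures of $k$ unimodal densities with unknown height bound $H$ and support length $L$, it attains the minimax rate $(k\log(LH)/n)^{2/3}$ whenever $1\le\log_2(LH)\le n/k$. The MPS estimator of a density with at most $k$ modes, at unknown locations, also satisfies an oracle inequality with respect to step functions.

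*Key words and phrases:* Hellinger distance, log-concave density, minimax risk, normal mixture, spacings, spatial adaptation, unbounded likelihood, unimodal density.

## 1. Introduction

Cheng and Amin (1983) and Ranneby (1984) introduced the maximum product of spacings (MPS) method as an alternative to maximum likelihood (ML). Suppose that $X_1,\dots,X_n$ are i.i.d. with density $f_0$ on $\mathbf R$, and let $I_1,\dots,I_{n+1}$ be the intervals into which they cut the line. For a density $f$ put

$$M_n(f)=\sum_{j=1}^{n+1}\log\int_{I_j}f,\qquad S_n(f)=M_n(f)-M_n(f_0).\tag{1.1}$$

An *MPS estimator* over a family $\mathcal F$ is any estimator $\hat f_n\in\mathcal F$ with $M_n(\hat f_n)\ge\sup_{\mathcal F}M_n-1$. Because $M_n\le0$, this definition makes sense when the likelihood is unbounded. That happens in threshold models, in normal mixtures (Kiefer and Wolfowitz (1956)), and for unimodal densities with unknown mode.

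Shao and Hahn (1999) and Shao (2001) gave general consistency theorems for the method. Shao (2001) proved consistency in families that are compact in total variation. He also constructed the MPS estimator of a unimodal distribution, with the aim of extending the spatial adaptivity of the Grenander estimator (Birgé (1989)) to an unknown mode. Limit distributions are known for particular threshold models (Cheng and Amin (1983)) and for smooth parametric models (Ghosh and Jammalamadaka (2001), Ekström, Mirakhmedov and Jammalamadaka (2020)). These results do not say how accurate the method is in large families with unbounded likelihood. The usual rate theory for ML (Birgé and Massart (1993), Wong and Shen (1995)) cannot simply be imitated, since such families have infinite bracketing entropy.

Rates for these families have been obtained with other estimators. One can restrict the variances of a normal mixture to a sieve (Genovese and Wasserman (2000)). For unimodal densities, Bickel and Fan (1996) studied the asymptotics of plug-in likelihood estimators, and Birgé (1997) gave $L^1$ bounds for a minimum distance choice of the mode. Piecewise polynomial fitting gives total variation bounds for many mixtures (Chan, Diakonikolas, Servedio and Sun (2014), Acharya, Diakonikolas, Li and Schmidt (2017)).

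The closest results concern the stronger Hellinger loss and the $\rho$-estimators of Baraud, Birgé and Sart (2017). Baraud and Birgé (2016) proved an oracle inequality with remainder of order $(k/n)\log^3(en/k)$ when likelihood ratios have level sets made of $k$ intervals. Lecestre (2023), with $\rho$-estimators, and Compton and Li (2026), with minimum distance estimators, obtained Hellinger bounds for mixtures that are optimal up to logarithmic factors.

We show that the original MPS method needs no modification to be rate optimal in these problems. Section 2 gives the basic inequality. It also shows that, in a correctly specified model, the MPS estimator satisfies the Baraud–Birgé inequality with one logarithm in place of three. Section 3 determines the minimax risks for mixtures of unimodal, normal and log-concave densities, jointly in $k$ and $n$, and shows that the MPS estimator attains them. To our knowledge, the exact Hellinger rate for log-concave mixtures was not previously known for any estimator. We do not treat computation, or the question of exact Kolmogorov–Smirnov minimaxity raised in Shao (2001).

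## 2. General Risk Bounds for the MPS Method

Write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$, and let $P_0$ be the law of $X_1$. The letters $c$ and $C$ denote positive universal constants that may change from line to line. Densities are finite Borel functions. Since (1.1) does not depend on their versions, any convenient version may be used.

For $0<u<1$ let $x_u$ be the smallest $u$-quantile of $P_0$, and put $x_0=-\infty$, $x_1=\infty$. The *cells* of generation $j\ge0$ are the open intervals $(x_{(i-1)/2^j},x_{i/2^j})$, $1\le i\le2^j$. To *split* a cell is to replace it by the two cells of the next generation that it contains. A *dyadic partition* $\pi$ is obtained from $\mathbf R$ by finitely many splits, and $\#\pi$ is its number of cells. Cells are used only in the analysis.

Let $v(\phi,B)$ be the total variation of a function $\phi$ on $B$, and define

$$V(\phi,\pi)=\sum_{B\in\pi}P_0(B)\min\{1,v(\phi,B)\}^2 .$$

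We describe a likelihood ratio through the bounded function $\psi(f,g)=(f-g)/(f+g)$, with $0/0=0$. We allow $\psi(f,f_0)$ to be replaced by any Borel function $\phi:\mathbf R\to[-1,1]$ such that

$$\int|f-f_0-\phi\,(f+f_0)|\le\delta .\tag{2.1}$$

The choice $\phi=\psi(f,f_0)$ satisfies (2.1) with $\delta=0$.

**Theorem 2.1.** *There are universal constants $c_0,C_0>0$ with the following property. Let $X_1,\dots,X_n$ be i.i.d. from any density $f_0$, and fix $0\le\delta\le1$ and $z\ge0$. With probability at least $1-e^{-z}$,*

$$S_n(f)\le-c_0\,nh^2(f,f_0)+C_0\{\#\pi+nV(\phi,\pi)+n\sqrt\delta+z\}\tag{2.2}$$

*simultaneously for all densities $f$, all $\phi$ satisfying (2.1), and all dyadic partitions $\pi$.*

Proofs of the theorems are collected in the Appendix.

Theorem 2.1 turns a risk calculation into a deterministic approximation problem. Fix $D\ge1$ and $\delta\le\min\{1,(D/n)^2\}$. Suppose that for every $\epsilon>0$ and $f\in\mathcal F$ we can find $\phi$ satisfying (2.1) and a partition $\pi$ with

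$$\#\pi+nV(\phi,\pi)\le\epsilon\,nh^2(f,f_0)+C_\epsilon D,\tag{2.3}$$

where $C_\epsilon$ depends only on $\epsilon$. Take $\epsilon=c_0/(2C_0)$. Then, with probability at least $1-e^{-z}$,

$$S_n(f)\le-c\,nh^2(f,f_0)+C(D+z)\qquad\text{for all }f\in\mathcal F.\tag{2.4}$$

If $f_0\in\mathcal F$, then $S_n(\hat f_n)\ge-1$, and therefore

$$\Pr\{nh^2(\hat f_n,f_0)>C(D+z)\}\le e^{-z}\qquad\text{for all }z\ge0.\tag{2.5}$$

In particular $Eh^2(\hat f_n,f_0)\le CD/n$. When $D\ge cn$, condition (2.3) holds trivially with $\pi=\{\mathbf R\}$.

For nonnegative functions $f$ and $g$, write $\mathrm{cr}(f,g)\le k$ if, for every $\lambda>1$, each of the sets $\{f>\lambda g\}$ and $\{g>\lambda f\}$ is a union of at most $k$ intervals. Single points count as intervals. Conditions of this kind come from Baraud and Birgé (2016).

**Theorem 2.2.** *Let $f_0\in\mathcal F$ and $1\le k\le n$, and let $\hat f_n$ be an MPS estimator over $\mathcal F$.*

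(1) *If $q$ is a density with $\mathrm{cr}(f,q)\le k$ for all $f\in\mathcal F$, then (2.4) and (2.5) hold with*
$$D=nh^2(f_0,q)+k\log(en/k).$$

(2) *Let $\mathcal G$ be a family of nonnegative integrable functions with $\mathrm{cr}(g,g')\le k$ for all $g,g'\in\mathcal G$. If every $f\in\mathcal F$ has some $g\in\mathcal G$ with $\int|f-g|\le\delta$, then (2.4) and (2.5) hold with*
$$D=2n\sqrt\delta+k\log(en/k).$$

The logarithm cannot be removed, as Theorem 3.2 will show. The next consequence covers the parametric families for which the method was devised.

**Corollary 2.1.** *Let $f_\theta(x)=a(\theta)G(x,\theta)$, $\theta\in\Theta\subset\mathbf R^d$, be densities. Here $\Theta$ and $a>0$ are arbitrary, and $G$ is built by finitely many arithmetic operations, exponentials, logarithms, and case distinctions given by inequalities between such expressions. Then there is a constant $C_G$ such that every MPS estimator over this family satisfies, for all $n$,*

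$$\sup_{\theta\in\Theta}E_\theta h^2(\hat f_n,f_\theta)\le C_G\frac{\log(en)}n .$$

Indeed, the real exponential field is o-minimal (Wilkie (1996)). In an o-minimal structure, the members of a definable family of subsets of $\mathbf R$ have a bounded number of components (van den Dries (1998), Chapter 3). Apply this to the sets $\{x:G(x,\theta)>\lambda G(x,\theta')\}$, and use Theorem 2.2(1) with $q=f_0$.

The corollary includes the three-parameter Weibull, gamma and lognormal families, and mixtures of a fixed number of them, on their entire parameter spaces. Identifiability is not needed. In a particular parametric family the logarithm may be superfluous.

**Remark 2.1.** An $L^1$-compact family of densities lies within any $\delta>0$ of the step functions with some bounded number of steps. Use (2.4) with $z=2\log n$, the Borel–Cantelli lemma, and $\delta\downarrow0$. Every sequence in the family with $\liminf S_n(\hat f_n)/n\ge0$ a.s. is then strongly consistent. This recovers Theorem 2.1 of Shao (2001) for families of densities. Changes of location and scale affect neither the number of steps nor the $L^1$ error. Hence the same conclusion holds for mixtures of a fixed number of arbitrary location-scale transforms of members of the family.

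**Remark 2.2.** The variation term in (2.2) cannot be omitted. Let $f_j$, $j=0,1,2,\dots$, equal $2^j$ on $\{x\in[0,1]:jx-\lfloor jx\rfloor<2^{-j}\}$ and zero elsewhere. Then $f_0$ is uniform, $f_j\to0$ a.e., and $h^2(f_j,f_0)\to2$. Yet $|\int_I(f_j-f_0)|\le1/j$ for every interval $I$. Almost surely, all spacings of a uniform sample eventually exceed $n^{-4}$, so that $S_n(f_{n^6})\to0$.

This example also satisfies the hypotheses of Theorem 2.2 of Shao (2001), with $\Theta=\{0,1,\dots\}$, while $\hat\theta_n=n^6$ is an inconsistent asymptotic MPS estimator in the sense of that paper. That theorem therefore needs an additional assumption. We do not use it.

**Remark 2.3.** The bounds extend to misspecified models. Suppose that (2.5) holds, with $D=D(g)$, when the sample comes from $g\in\mathcal F$. Then $Y=\{nh^2(\hat f_n,g)/C-D(g)\}/2$ satisfies $E_ge^Y\le2$. Let $K$ denote Kullback–Leibler divergence. The standard inequalities $E_{f_0}Y\le nK(f_0,g)+\log E_ge^Y$ and $h^2\le K$ give, for an arbitrary density $f_0$,

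$$E_{f_0}h^2(\hat f_n,f_0)\le C\inf_{g\in\mathcal F}\{K(f_0,g)+D(g)/n\}.$$

In this respect $\rho$-estimators do better, since their bounds have $h^2$ in place of $K$.

## 3. MPS Estimates for Multimodal Densities and Mixtures

Let $\mathcal U_k$, $\mathcal N_k$ and $\mathcal L_k$ be the families of mixtures of at most $k$ unimodal, normal and log-concave densities, respectively. No restriction is placed on weights, locations or scales, and a unimodal density may be unbounded near its mode. The likelihood is unbounded on $\mathcal U_1$, $\mathcal N_2$ and $\mathcal L_2$. Denote the minimax risk by

$$R_n(\mathcal F)=\inf_{\tilde f_n}\sup_{f\in\mathcal F}E_fh^2(\tilde f_n,f),$$

where the infimum is over all estimators.

### 3.1. Unimodal and multimodal densities

Let $\mathcal M_k$ consist of the members of $\mathcal U_k$ whose components are carried by disjoint intervals. These are the densities with at most $k$ modes. Maximizing the product of spacings over $\mathcal M_1$ gives the estimator in Section 3.2 of Shao (2001). Put

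$$\Sigma(f_0)=\sum_{l\in\mathbf Z}P_0\{2^{l-1}<f_0\le2^l\}^{1/3}.$$

For any family $\mathcal F$, let $\mathcal F(L,H)$ consist of its members that are bounded by $H$ and vanish outside some interval of length $L$.

**Theorem 3.1.** *Let $\mathcal F$ be $\mathcal M_k$ or $\mathcal U_k$, let $f_0\in\mathcal F$, and let $\hat f_n$ be an MPS estimator over $\mathcal F$.*

(1) *Suppose that $\mathcal F=\mathcal M_k$. If $q$ is a density that is constant on each of $d$ intervals and zero elsewhere, and $k+d\le n$, then (2.5) holds with*
$$D=nh^2(f_0,q)+(k+d)\log\frac{en}{k+d}.$$

(2) *For either family, (2.5) holds with $D=k^{2/3}n^{1/3}\Sigma(f_0)$.*

(3) *For either family, if $1\le\log_2(LH)\le n/k$, then*
$$c\Big(\frac{k\log(LH)}n\Big)^{2/3}\le R_n(\mathcal F(L,H))\le\sup_{f\in\mathcal F(L,H)}E_fh^2(\hat f_n,f)\le C\Big(\frac{k\log(LH)}n\Big)^{2/3}.$$

Part (1) expresses spatial adaptivity: $q$ may be the best step approximation to $f_0$, with freely placed steps. In part (3) the estimator uses neither $L$ nor $H$. The dependence on $LH$ is the one found by Birgé (1987) for monotone densities under $L^1$ loss.

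### 3.2. Normal and log-concave mixtures

**Theorem 3.2.** *Let $2\le k\le n$, and let $\hat f_n$ be an MPS estimator over $\mathcal N_k$. For every $f_0\in\mathcal N_k$, (2.4) and (2.5) hold with $D=k\log(en/k)$. Moreover,*

$$c\,\frac kn\log\frac{en}k\le R_n(\mathcal N_k)\le\sup_{f\in\mathcal N_k}E_fh^2(\hat f_n,f)\le C\,\frac kn\log\frac{en}k .$$

**Theorem 3.3.** *Let $1\le k\le n$, and let $\hat f_n$ be an MPS estimator over $\mathcal L_k$. For every $f_0\in\mathcal L_k$, (2.4) and (2.5) hold with $D=k^{4/5}n^{1/5}$. Moreover,*

$$c\,(k/n)^{4/5}\le R_n(\mathcal L_k)\le\sup_{f\in\mathcal L_k}E_fh^2(\hat f_n,f)\le C\,(k/n)^{4/5}.$$

For $k=1$, the rate in Theorem 3.3 is that of the log-concave ML estimator (Doss and Wellner (2016), Kim and Samworth (2016)). For $k\ge2$ that estimator does not exist. Theorem 3.3 needs an argument beyond Theorem 2.2, because two members of $\mathcal L_k$ can cross arbitrarily often.

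**Remark 3.1.** The number of components can be chosen from the data. In either theorem write $D_k$ for $D$, and let $C_1$ be the constant $C$ in (2.4). Suppose that $f_0$ belongs to the family with index $k_0$, where $2\le k_0\le n$. Apply (2.4) for each $k\ge k_0$ with $z+k$ in place of $z$, and note that $k\le D_k$. With probability at least $1-e^{-z}$,

$$S_n(f)\le-c\,nh^2(f,f_0)+2C_1(D_k+D_{k_0})+C_1z$$

for all $2\le k\le n$ and all $f$ in the family with index $k$. Hence an estimator that maximizes $M_n(f)-2C_1D_k$ over these pairs, to within 1, satisfies (2.5) with $D=D_{k_0}$.

## Appendix A. Proofs of Theorems 2.1, 2.2 and 3.1–3.3

Put $j_n=\lfloor\log_2n\rfloor+1$, and call the cells of generation $j_n$ *terminal*. They satisfy $1/2\le nP_0(B)<1$. We write $|B|$ for Lebesgue length and $\log_+x=\max(0,\log x)$.

Several devices below are borrowed. Averaging $f$ with $f_0$ is standard in likelihood theory (Birgé and Massart (1993)). Our treatment of very short spacings is a quantitative form of the argument in the proof of Theorem 2.1* of Shao (2001). Oracle bounds over dyadic partitions appear in Donoho (1997), and Lemma A.1 is the adaptive splitting argument of Birman and Solomjak (1967).

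**Proof of Theorem 2.1.** At the price of enlarging $C_0$, we make three reductions.

- We assume that $\delta\ge n^{-2}$.
- We assume that $\pi\ne\{\mathbf R\}$, since splitting does not increase $V$.
- We assume that no cell of $\pi$ has generation above $j_n$. Replacing such cells by their terminal ancestors does not increase $\#\pi$, and it adds at most $\#\pi$ to $nV$.

Put $\alpha=\sqrt\delta$ and $e=|(1-\phi)f-(1+\phi)f_0|$. Let $\mu_0$, $\mu$ and $\eta$ be the measures with densities $nf_0$, $nf$ and $ne$. By (2.1), $\eta(\mathbf R)\le n\delta$.

*Step 1: decomposition into cells.* The observations in a cell $B$ cut it into pieces $J$. Call the first and last pieces *outer* and the others *inner*. An empty cell consists of one outer piece. Write $\xi_J=\mu_0(J)$, which is almost surely positive.

Every inner piece is one of the intervals $I_j$. Any other $I_j$ is, apart from endpoints, a union of outer pieces of cells of $\pi$. If $J$ is one of those pieces, the inequality $\log x\le x/2$ gives

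$$\log\{\mu(I_j)/\mu_0(I_j)\}\le\mu(I_j)/2+\log_+(1/\xi_J).$$

Since $\mu(\mathbf R)=\mu_0(\mathbf R)$, it follows that $S_n(f)\le\sum_{B\in\pi}L_B$, where

$$L_B=\sum_{J\text{ inner}}\Big\{\log\frac{\mu(J)}{\xi_J}-\mu(J)+\xi_J\Big\}+\sum_{J\text{ outer}}\Big\{\log_+\frac1{\xi_J}-\frac{\mu(J)}2+\xi_J\Big\}.$$

*Step 2: an event that does not involve $f$.* For a cell $B$ put $t=\mu_0(B)\ge1/2$ and

$$W=\sup_{x\in B}\big|\#\{i:X_i\in B,\ X_i\le x\}-\mu_0(B\cap(-\infty,x])\big|.$$

Let $Z_B$ be the smallest $Z\ge1$ such that

(a) $W\le\sqrt{tZ}+Z$;

(b) $\xi_J+\log_+(1/\xi_J)\le Z$ for each outer piece $J$;

(c) $\sum_{J\text{ inner}}\log_+(a/\xi_J)\le2at+Z$ for both $a=1$ and $a=\alpha$.

Suppose first that the observations form a Poisson process with intensity $\mu_0$. We claim that $\Pr(Z_B>y)\le Ce^{-cy}$. For (a), use Bernstein's maximal inequality for the Poisson process. For (b), each outer $\xi_J$ is distributed as the minimum of $t$ and a standard exponential variable.

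For (c), represent the points of $B$, on the scale of $\mu_0$, by the partial sums below $t$ of i.i.d. standard exponential variables $T_i$. We have

$$E\exp\{\tfrac12\log_+(a/T_1)\}\le1+\int_0^a(\sqrt{a/x}-1)\,dx=1+a,\qquad E\exp(-aT_1)=\frac1{1+a}.$$

By the Cauchy–Schwarz inequality, $Y_i=\log_+(a/T_i)-2aT_i$ satisfies $E\exp(Y_i/4)\le1$. The maximal inequality for nonnegative supermartingales gives

$$\Pr\Big(\sup_m\sum_{i\le m}Y_i>y\Big)\le\exp(-y/4).$$

Taking $m$ to be the number of points in $B$, so that $\sum_{i\le m}T_i\le t$, proves the claim.

Thus $E\exp(cZ_B)\le C$, and the $Z_B$ are independent for disjoint cells. Fix one of the two cells of generation one. It has at most $4^d$ dyadic partitions into $d$ cells. By Markov's inequality and summation over $d$, all these partitions satisfy $\sum Z_B\le C(d+y)$, except on an event of probability at most $\exp(-y)$.

Now return to a sample of size $n$. Given the number $m$ of points in the chosen cell, their law is the same in the two models. The ratio of the probabilities of $m$ is

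$$\frac{\Pr\{\mathrm{Bin}(n,1/2)=m\}}{\Pr\{\mathrm{Poi}(n/2)=m\}}=\frac{\Pr\{\mathrm{Poi}(n/2)=n-m\}}{\Pr\{\mathrm{Poi}(n)=n\}}\le C,$$

by Stirling's formula. Treat the two cells of generation one separately. We conclude that, with probability at least $1-\exp(-z)$,

$$\sum_{B\in\pi}Z_B\le C(\#\pi+z)\tag{A.1}$$

for all partitions under consideration.

*Step 3: a deterministic bound in one cell.* Put $\bar v=\min\{1,v(\phi,B)\}$ and $H_B=n\int_B(\sqrt f-\sqrt{f_0})^2$. We prove that

$$L_B\le-cH_B+C\{t\bar v^2+Z_B+\alpha t+\eta(B)/\alpha\}.\tag{A.2}$$

From $\log x\le x/2$, (b) and (c), we have $L_B\le-\mu(B)/2+3t+3Z_B$. Since $H_B\le\mu(B)+t$,

$$L_B+H_B/4\le-\mu(B)/4+4t+3Z_B .$$

This proves (A.2) if $\bar v\ge1/32$. It also does so if $\phi\ge15/16$ throughout $B$. In that case $f_0\le f/16+e$ on $B$, and hence $4t\le\mu(B)/4+4\eta(B)$.

In the remaining case $v(\phi,B)<1/32$ and $\phi\le31/32$ on $B$. The function $r=(1+\phi)/(1-\phi)$ then satisfies

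$$0\le r\le63,\qquad|f-rf_0|\le32e\quad\text{on }B.$$

Put $w=v(r,B)\le C\bar v$ and $d=\sup_B|r-1|$. Both are bounded by universal constants.

For an inner piece $J$ let $r_J$ be the $P_0$-average of $r$ on $J$, so that $|\mu(J)-r_J\xi_J|\le32\eta(J)$. We use the elementary inequalities

$$\log x\le2\log\frac{1+x}2,\qquad\log\Big(1+\frac x\xi\Big)\le\frac x\alpha+\log_+\frac\alpha\xi .$$

They give

$$\begin{aligned}\log\frac{\mu(J)}{\xi_J}&\le2\log\frac{1+r_J}2+2\log\Big(1+\frac{32\eta(J)}{\xi_J}\Big)\\&\le(r_J-1)-c(r_J-1)^2+\frac{64\eta(J)}\alpha+2\log_+\frac\alpha{\xi_J}.\end{aligned}$$

By (b) and (c), with sums over inner pieces,

$$L_B\le\sum_J(r_J-1)(1-\xi_J)-c\sum_J(r_J-1)^2+C\{Z_B+\alpha t+\eta(B)/\alpha\}.\tag{A.3}$$

The partial sums of $1-\xi_J$, taken from left to right, are bounded in absolute value by $2W$. The sequence $(r_J)$ has total variation at most $w$, because it consists of averages over consecutive intervals. Summation by parts therefore bounds the first sum in (A.3) by $2W(d+w)$.

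Next, $(r_J-1)^2\ge d^2/2-w^2$, and the number of inner pieces differs from $t$ by at most $W+1$. Using (a), the first two terms of (A.3) total at most

$$-ctd^2+Ctw^2+C(W+1)(d+w)\le-\tfrac c2\,td^2+C(tw^2+Z_B).$$

Finally, $H_B\le2td^2+64\eta(B)$. This proves (A.2).

Summing (A.2) over $\pi$ and applying (A.1) gives (2.2). $\square$

A nonnegative function $\nu$ on cells is *superadditive* if its value on a cell is at least the sum of its values on the two halves. Total variation is an example.

**Lemma A.1.** *Let $\nu$ be finite and superadditive on the subcells of $B$, and let $\kappa>0$ and $\gamma\in\{1,3\}$. Starting from $B$, split a cell $B'$ at depth $j$ below $B$ whenever $\kappa2^{-\gamma j}\nu(B')^2>1$. The number of splits is at most $C\{\kappa\nu(B)^2\}^{1/(\gamma+2)}$.*

**Proof.** At depth $j$ there are at most $\min\{2^j,\sqrt\kappa\,\nu(B)2^{-\gamma j/2}\}$ splits. Sum the two geometric series. $\square$

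**Lemma A.2.** *Let $1\le k\le n$ and $|\phi|\le1$. Suppose that, for every $s>0$, each of $\{\phi>s\}$ and $\{\phi<-s\}$ is a union of at most $k$ intervals. Then for every $\epsilon>0$ there is a dyadic partition with*

$$\#\pi\le C_\epsilon k\log(en/k),\qquad\sum_{B\in\pi}P_0(B)v(\phi,B)^2\le\epsilon\Big(\int\phi^2dP_0+\frac kn\Big).$$

**Proof.** Let $\phi^*(u)=\inf\{s\ge0:P_0(|\phi|>s)\le u\}$, so that $\int_0^\infty\phi^*(u)^2du=\int\phi^2dP_0$. Put $\sigma=\sqrt{k/n}$ and

$$A_j=\big\{|\phi|>\max(\sigma,\phi^*(k2^{-j}))\big\}.$$

This set has probability at most $k2^{-j}$ and is a union of at most $2k$ intervals. It contains at most $k$ cells of generation $j$ and meets at most $4k$ others.

Starting from $\mathbf R$, split each cell of generation $j<j_n$ that meets $A_j$. There are at most $\min(2^j,5k)$ splits in generation $j$. The resulting partition $\pi_0$ has at most $Ck\log(en/k)$ cells, and at most $10k$ in any one generation. With $\sigma_B=\max(\sigma,\sup_B|\phi|)$ we obtain

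$$\sum_{B\in\pi_0}P_0(B)\sigma_B^2\le\sigma^2+10\sum_jk2^{-j}\phi^*(k2^{-j})^2+\frac{10k}n\le20\int\phi^2dP_0+\frac{11k}n.\tag{A.4}$$

Let $\chi(s)=\int_0^sdu/\max(|u|,\sigma)$. Then

$$\chi\circ\phi=\int_0^1\big(1_{\{\phi>s\}}-1_{\{\phi<-s\}}\big)\chi'(s)\,ds,$$

so $v(\chi\circ\phi,\mathbf R)\le4k\chi(1)\le4k\log(en/k)$. The numbers $w_B=v(\phi,B)/\sigma_B$ satisfy $w_B\le v(\chi\circ\phi,B)$. Hence

$$\sum_{B\in\pi_0}w_B\le4k\log(en/k).\tag{A.5}$$

Fix $A\ge1$. In each $B\in\pi_0$ apply Lemma A.1 with $\gamma=1$, $\nu=v(\phi,\cdot)/\sigma_B$ and $\kappa=A^3(1+w_B)$. This produces at most $CA(1+w_B)$ cells $B'$, each with $P_0(B')v(\phi,B')^2\le P_0(B)\sigma_B^2/\kappa$. Their total contribution is at most $CA^{-2}P_0(B)\sigma_B^2$. Take $A$ large and use (A.4) and (A.5). $\square$

**Proof of Theorem 2.2.** For nonnegative integrable $g,g'$ we have $\int\psi(g,g')^2(g+g')\le2h^2(g,g')$. Together with $f_0\le2g'+2(\sqrt{f_0}-\sqrt{g'})^2$, this gives

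$$\int\psi(g,g')^2dP_0\le4h^2(g,g')+2h^2(f_0,g').\tag{A.6}$$

(1) Given $f\in\mathcal F$, put $\phi=\psi(f,f_0)$, $\phi_1=\psi(f,q)$ and $\phi_2=\psi(q,f_0)$. Lemma A.2 applies to $\phi_1$ and $\phi_2$. Let $\pi$ be the common refinement of the two partitions. Its size is at most the sum of their sizes, and refinement preserves both variation bounds.

If $|\phi_2|\le1/2$ on $B$, then $\phi=(\phi_1+\phi_2)/(1+\phi_1\phi_2)$ on $B$, including at points where $q=f_0=0$. Hence $v(\phi,B)\le C\{v(\phi_1,B)+v(\phi_2,B)\}$. On every other cell,

$$P_0(B)\le4P_0(B)\sup_B\phi_2^2\le8\int_B\phi_2^2\,dP_0+8P_0(B)v(\phi_2,B)^2 .$$

By (A.6) and the triangle inequality, for $\epsilon\le1$,

$$V(\phi,\pi)\le C\epsilon\{h^2(f,f_0)+k/n\}+Ch^2(f_0,q).$$

This is (2.3), with $\delta=0$.

(2) We may assume that $\delta\le1/4$, since otherwise $D\ge n$. Let $g,g_0\in\mathcal G$ approximate $f,f_0$, and put $\phi=\psi(g,g_0)$. Since $(1-\phi)g=(1+\phi)g_0$,

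$$|f-f_0-\phi(f+f_0)|\le2|f-g|+2|f_0-g_0|.\tag{A.7}$$

So (2.1) holds with $4\delta$ in place of $\delta$. By (A.6), $\int\phi^2dP_0\le C\{h^2(f,f_0)+\delta\}$. Lemma A.2 now gives (2.3). $\square$

**Proof of Theorem 3.1, upper bounds.** (1) Let $f\in\mathcal M_k$. Removing at most $C(k+d)$ points leaves intervals on which $f$ is monotone and $q$ is constant. Thus $\mathrm{cr}(f,q)\le C(k+d)$. If this number is at most $n$, apply Theorem 2.2(1). Otherwise $D\ge cn$.

(2) Fix $f\in\mathcal U_k$ and $\epsilon>0$. Choose $A\ge1$ with $(\sqrt A-1)^2\ge2/\epsilon$. Let $g_1,\dots,g_{2k}$ be the components of $f$ and $f_0$, multiplied by their weights. Put $\phi=\psi(f,f_0)$, $\bar v_B=\min\{1,v(\phi,B)\}$, and

$$G_l=\{2^{l-1}<f_0\le2^l,\ f\le Af_0\},\qquad\nu_l(B)=2^{-l}\sum_iv\big(\min(g_i,2^{l+1}A),B\big).$$

Each $\nu_l$ is superadditive. Unimodality gives $\nu_l(\mathbf R)\le16Ak$, whatever values are assigned at the modes.

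We claim that $\bar v_B\le8\nu_l(B)$ whenever $B$ meets $G_l$. It suffices to consider $\nu_l(B)\le1/4$. At a point of $B\cap G_l$ every $g_i$ is at most $2^lA$, so none of the truncations is active on $B$. Also $f_0\ge2^{l-2}$ on $B$. The partial derivatives of $(x-y)/(x+y)$ are bounded in absolute value by $2/(x+y)$, and the claim follows.

Starting from $\mathbf R$, split $B$ whenever

$$nP_0(B)\bar v_B^2>1\quad\text{and}\quad P_0(B\cap\{f\le Af_0\})\ge P_0(B)/2 .$$

A cell that fails the second condition has $P_0(B)\le\epsilon\int_B(\sqrt f-\sqrt{f_0})^2$. The final partition therefore satisfies $nV(\phi,\pi)\le\#\pi+\epsilon nh^2(f,f_0)$.

By the claim, at most $128Ak\sqrt{n2^{-j}}$ split cells of generation $j$ meet $G_l$. Each split cell of that generation satisfies $2^{j+1}\sum_lP_0(B\cap G_l)\ge1$. The total number of splits is thus at most

$$2\sum_l\sum_j\min\big\{2^jP_0(G_l),\,128Ak\sqrt{n2^{-j}}\big\}\le C_\epsilon k^{2/3}n^{1/3}\Sigma(f_0).$$

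This proves (2.3).

(3) If $f_0\in\mathcal F(L,H)$, then $P_0\{2^{l-1}<f_0\le2^l\}\le2^lL$. The indices with $2^lL\le1$ contribute at most $C$ to $\Sigma(f_0)$. At most $\log_2(LH)+2$ other indices contribute, so Hölder's inequality gives $\Sigma(f_0)\le C\{\log(LH)\}^{2/3}$. $\square$

**Proof of Theorem 3.2, upper bound.** A nontrivial linear combination of $m$ normal densities with distinct variances has at most $2(m-1)$ real zeros (Kalai, Moitra and Valiant (2010)).

Let $f,g\in\mathcal N_k$, and suppose that $\{f>\lambda g\}$ has at least $p$ components. For some $\lambda'>\lambda$, the function $f-\lambda'g$ takes strictly alternating signs at $2p-1$ points. These signs persist under a small perturbation that makes all the variances distinct. Hence $2p-2\le2(2k-1)$, and $\mathrm{cr}(f,g)\le2k$. If $2k\le n$, apply Theorem 2.2(1) with $q=f_0$. Otherwise $D\ge n/2$. $\square$

**Proof of Theorem 3.3, upper bound.** Fix $f\in\mathcal L_k$, and put $D=k^{4/5}n^{1/5}$ and $\delta=(k/n)^2$. Let $g_i$ be the nonzero weighted components of $f$ and $f_0$, in their upper semicontinuous versions. There are at most $2k$ of them, and their masses $w_i$ sum to 2.

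*Step 1: removing the tails.* Put $m_i=\max g_i$ and $K_{il}=\{g_i\ge2^{-l}m_i\}$ for $l\ge1$. Concavity of $\log g_i$ gives $|K_{il}|\le l|K_{i1}|\le2lw_i/m_i$. With $K_{i0}=\emptyset$, it follows that

$$\int_{K_{il}\setminus K_{i,l-1}}g_i\le4l2^{-l}w_i .$$

Let $\Lambda$ be the least positive integer with $\sum_{l>\Lambda}4l2^{-l}\le\delta/4$. It is of order $\log(en/k)$. Let $\tilde g_i$ equal $g_i$ on $K_{i\Lambda}$ and zero elsewhere, and form $\tilde f$ and $\tilde f_0$ from these truncated components. By (A.7), the function $\phi=\psi(\tilde f,\tilde f_0)$ satisfies (2.1).

The *knots* of $g_i$ are one of its maximizers and the endpoints of $K_{i1},\dots,K_{i\Lambda}$. They divide $K_{i\Lambda}$ into open intervals, which we call the *segments* of $g_i$. On each segment $g_i$ is monotone and varies by at most a factor of two. Moreover,

$$\sum_{J\text{ segment of }g_i}\Big(\int_Jg_i\Big)^{1/5}\le Cw_i^{1/5}.\tag{A.8}$$

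*Step 2: a preliminary partition.* Starting from $\mathbf R$, split every cell of probability greater than $1/k$ and every nonterminal cell that contains a knot. There are at most $6k\Lambda$ knots, so this produces at most $Ck\Lambda^2$ cells.

Here and below, terminal cells are set aside. Each contributes less than 1 to $nV$. We also set aside the cells with $\int_B(f_0-\tilde f_0)>1/(4n)$. There are at most $n\delta$ of these, each of probability at most $1/k$, so together they contribute at most $k$ to $nV$.

Consider a remaining cell $B$. For each $i$, either $\tilde g_i=0$ on $B$ or $B$ lies in a segment of $g_i$. Every subcell $B'$ of generation at most $j_n$ satisfies

$$P_0(B')/2\le\int_{B'}\tilde f_0\le P_0(B').\tag{A.9}$$

Since $\tilde f_0$ varies by at most a factor of two on $B$, the ratios $|B'|/P_0(B')$ for these subcells agree to within a factor of four.

Within $B$, keep splitting the subcells that share an endpoint with $B$ until they are terminal. Call the nonterminal cells of the resulting partition *regular*. A regular cell $B'$ is separated from each endpoint of $B$ by a cell of the same probability. Its distance from those endpoints, and hence from every knot, is at least $|B'|/4$. The total number of cells is now at most $Ck\Lambda^3\le CD$.

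*Step 3: variation on a regular cell.* Let $B$ be regular and put $s_B=\sum_i\inf_B\tilde g_i$. Then

$$s_B\le\tilde f+\tilde f_0\le2s_B\ \text{ on }B,\qquad v(\tilde f+\tilde f_0,B)\le s_B .$$

For a subcell $B'$ let $\nu_i(B')$ be the total variation on $B'$ of the right derivative of $\tilde g_i$. Put $\nu=\sum_i\nu_i$ and $u=\tilde f-\tilde f_0$.

On $B'$, the difference between $u$ and one of its tangent lines has supremum norm and total variation at most $|B'|\nu(B')$. Equivalence of norms on affine functions therefore yields

$$s_B\,v(\phi,B')\le\sup_{B'}|u|+v(u,B')\le C\Big\{\Big(\frac1{|B'|}\int_{B'}u^2\Big)^{1/2}+|B'|\nu(B')\Big\}.$$

Suppose that $B'$ has generation at most $j_n$. Then $P_0(B')\le4s_B|B'|$ by (A.9). Also $u^2\le4s_B(\tilde f^{1/2}-\tilde f_0^{1/2})^2$. Consequently,

$$P_0(B')v(\phi,B')^2\le C\Big\{\int_{B'}(\tilde f^{1/2}-\tilde f_0^{1/2})^2+\frac{|B'|^3\nu(B')^2}{s_B}\Big\}.\tag{A.10}$$

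Apply the rule of Lemma A.1 in $B$ with $\gamma=3$ and $\kappa=n|B|^3/s_B$, but do not split terminal cells. A resulting cell at depth $j$ has length at most $4\cdot2^{-j}|B|$. If it is nonterminal, the last term in braces in (A.10) is at most $64/n$.

*Step 4: counting the splits.* By Lemma A.1 and the Cauchy–Schwarz inequality, the number of splits in $B$ is at most

$$C\Big\{\frac{n|B|^3\nu(B)^2}{s_B}\Big\}^{1/5}\le Cn^{1/5}\sum_{i:\,\tilde g_i>0\text{ on }B}\Big\{\frac{|B|^3\nu_i(B)^2}{\inf_Bg_i}\Big\}^{1/5}.$$

Fix $i$ and a segment $J$ of $g_i$, and put $b=\inf_Jg_i$. Consider the part of $J$ at distance at least $d$ from its endpoints. There $(\log g_i)'$ is monotone and, by concavity, bounded in absolute value by $1/d$. Since $g_i$ is monotone and lies in $[b,2b]$, the variation of $g_i'=g_i(\log g_i)'$ on this part is at most $5b/d$.

Now take the regular cells in $J$ whose distance from the endpoints of $J$ lies in $(d,2d]$. Each has length at most $8d$, so their total length is at most $Cd$. Their values of $\nu_i$ sum to at most $5b/d$. By Hölder's inequality, these cells satisfy

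$$\sum_B\{|B|^3\nu_i(B)^2/b\}^{1/5}\le b^{-1/5}(Cd)^{3/5}(5b/d)^{2/5}\le C(bd)^{1/5}.$$

Summing over $d=|J|/2,|J|/4,\dots$ gives at most $C(\int_Jg_i)^{1/5}$. By (A.8), the total number of splits is at most $Cn^{1/5}\sum_iw_i^{1/5}\le CD$.

Finally, replace each cell that has not been set aside by its $2^p$ descendants at depth $p$. By superadditivity, this reduces its contribution $P_0(B')v(\phi,B')^2$ by a factor of at least $2^p$. From (A.10), the final partition satisfies

$$\#\pi\le C2^pD,\qquad nV(\phi,\pi)\le C2^{-p}\,nh^2(\tilde f,\tilde f_0)+CD .$$

Since $h^2(\tilde f,\tilde f_0)\le C\{h^2(f,f_0)+\delta\}$, a choice of $p$ depending only on $\epsilon$ gives (2.3). $\square$

**Proof of the lower bounds.** We use the lemmas of Fano and Assouad (Tsybakov (2009), Chapter 2).

*Normal mixtures.* Let $\varphi$ be the standard normal density. For a small universal $a>0$ put

$$m=k-1,\qquad y=en/m,\qquad\sigma=\frac{a\log y}n,\qquad M=\Big\lfloor\frac1{10m\sigma}\Big\rfloor .$$

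Then $m\sigma\le a$ and $M\ge16\sqrt y$. For $\omega\in\{1,\dots,M\}^m$ define a member of $\mathcal N_k$ by

$$f_\omega(x)=(1-m\sigma)\varphi(x)+\sum_{i=1}^m\varphi\Big(\frac x\sigma-10\{(i-1)M+\omega_i\}\Big).$$

The narrow components are centered in $[0,1]$, at least $10\sigma$ apart. Their sum is at most $C\varphi$ and has integral $m\sigma$. Hence

$$K(f_\omega,\varphi)\le\int(f_\omega-\varphi)^2/\varphi\le Cm\sigma .$$

If $\omega_i\ne\omega_i'$, then $f_\omega-f_{\omega'}\ge c$ within distance $\sigma$ of the $i$th center of $f_\omega$. The densities are uniformly bounded, so each such coordinate contributes at least $c\sigma$ to $h^2(f_\omega,f_{\omega'})$.

A Hamming ball of radius $m/2$ has at most $2^mM^{m/2}$ elements. We can therefore select $N\ge(M/4)^{m/2}$ indices that differ pairwise in more than $m/2$ coordinates. Thus $N\ge3$ and $\log N\ge(m/4)\log y$. By Fano's lemma, every test among these densities has average error at least

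$$1-\frac{Cam\log y+\log2}{\log N}\ge c,$$

provided $a$ is small. It follows that $R_n(\mathcal N_k)\ge cm\sigma\ge c(k/n)\log(en/k)$.

*Log-concave and unimodal mixtures.* Let $g(x)=6(8-x-x^2)/43$ on $[0,1]$. Fix a nonzero $C^2$ function $\zeta$, supported in $(0,1)$, with integral zero and sufficiently small $C^2$ norm. For $\beta\in\{1,2\}$, an integer $b\ge1$ and signs $\omega_l$, put

$$g_\omega(x)=g(x)+b^{-\beta}\sum_{l=0}^{b-1}\omega_l\,\zeta(bx-l).$$

This is a density on $[0,1]$. It is decreasing if $\beta=1$ and concave if $\beta=2$.

On each of $m\le n$ disjoint intervals place a translated and rescaled copy of mass $1/m$, with its own signs. The $mb$ signs act on disjoint sets, and changing one of them contributes an amount of order $b^{-2\beta-1}/m$ to $h^2$. With $b=\lceil(n/m)^{1/(2\beta+1)}\rceil$, this amount is at most $1/n$. Assouad's lemma bounds the minimax risk below by

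$$cb^{-2\beta}\ge c(m/n)^{2\beta/(2\beta+1)}.$$

Taking $\beta=2$ and $m=k$ proves the lower bound in Theorem 3.3.

For Theorem 3.1(3), take $\beta=1$, $p=\lfloor\log_2(LH)\rfloor$ and $m=kp$. Divide $[0,L]$ into $k$ runs, each made of adjacent intervals of lengths $\ell,2\ell,\dots,2^{p-1}\ell$. Since $g(1)>g(0)/2$, the density decreases along each run. Its height is at most

$$\frac{g(0)(2^p-1)}{pL}\le\frac{2^p}L\le H .$$

All these densities belong to $\mathcal M_k(L,H)\subset\mathcal U_k(L,H)$, which proves the lower bound. $\square$
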